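\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\bar{\mathbb E}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\cR}{\mathcal R}
\newcommand{\col}{\mathrm{col}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Almost Sure Regret Bound for the OBF-ARX Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits online output prediction for an unknown linear system by the OBF-ARX filter, which regresses the output on past data passed through Orthogonal Basis Functions (OBFs). Li, Lu and Mo showed that its average regret against the Kalman Filter (KF) over $N$ steps is almost surely at most a bias, exponentially small in the number of bases, plus $O(N^{-0.5+\epsilon})$. We give a short proof that uses only textbook facts. One polynomial division writes the KF as an OBF-ARX filter plus an explicit all-pass remainder, which bounds the bias. One summation shows that the accumulated covariance error is the state of a stable linear system, which gives the rate. The regret bound is proved for noise of finite variance. Convergence to the exact bias at the stated rate is proved when the noise has all moments of order below four, and an example shows that this condition cannot be weakened.
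\end{abstract}

\section{Introduction}
The best linear predictor for the output of a Linear Time-Invariant (LTI) system is the Kalman Filter (KF), which requires the model~\cite{AM}. Without the model, one can regress the output on a window of past data. For Gaussian noise and a slowly growing window, Tsiamis and Pappas~\cite{TP} prove that this achieves polylogarithmic regret with high probability.

A second approach replaces the delays in the window by Orthogonal Basis Functions (OBFs), whose poles are chosen by the user. The approximation error of such bases is analyzed in~\cite{HVB,VHB,NG}, and recent work~\cite{LLMC} treats convergence and pole selection in system identification. For prediction, Li, Lu and Mo~\cite{LLM} prove that the average regret of the resulting OBF-ARX filter with $\check q$ bases is almost surely at most $\bar\alpha\tau^{\check q}+O(N^{-0.5+\epsilon})$, where $\tau<1$ is determined by the poles of the KF and of the bases.

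Their proof, the only one we know, relies on two outside results. The rate comes from a sample covariance estimate of Liu et al.~\cite{Liu}, followed by a linear programming argument. For the bias, the KF is expanded in an infinite OBF series and the spectral density of the closed loop is bounded. The tail of the series is then estimated by adapting the proof of~\cite[Prop.~6.4]{VHB}, a step whose details are omitted. This leads to a question:

\emph{Can the regret bound be obtained directly from the state equations?}

We show that it can, with neither of these results. Our contributions are as follows:
\begin{itemize}
\item We bound the bias by one finite identity,~\eqref{eq:key} below. No series expansion, completeness theorem, coefficient estimate or spectral density bound is needed.
\item We derive the rate by summing the state recursion and applying two classical strong laws.
\item We prove the main theorem of~\cite{LLM} without its Assumption~3 (martingale difference output noise), and determine the moments needed for convergence to the exact bias.
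\end{itemize}

The ingredients have precedents. From~\cite{LLM} we keep the stacking of all states, the passage from covariances to coefficients, and the comparison with the limiting filter. When all basis poles are zero, \eqref{eq:key} is the usual unrolling of the KF in subspace identification, used for instance in~\cite{TP}. For general poles it is a matrix form of the remainder formula of rational interpolation~\cite{Walsh}, or of the Christoffel--Darboux formula; see~\cite{NG,NHG} for such formulas in OBF theory. All-pass functions of a state matrix also occur in the system transform of~\cite{HVB}. Obtaining sample covariances from the Lyapunov recursion is a classical device for autoregressions~\cite{And}, and Marcinkiewicz-type rates for more general linear processes are given in~\cite{KS}. What we add is their combination into a short and complete proof.

\subsubsection*{Paper Structure}
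Section~\ref{sec:pre} collects the facts we use. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives two examples that delimit them, and Section~\ref{sec:con} concludes. The two main steps are proved in the appendices.

\subsubsection*{Notations}
We write $M^H$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $\col(\cdot)$ for stacked vectors. A matrix is stable if its spectral radius is below one; its powers then decay geometrically. The symbol $z$ also denotes the forward shift, and $\Eb f(t)=\lim_{t\to\infty}\E f(t)$. Constants in almost sure (a.s.) $O(\cdot)$ bounds may depend on the sample path and on the bases.

\section{Preliminary}\label{sec:pre}
Let $G_b$ be a scalar all-pass filter of order $n_b$, with poles $\mu_1,\dots,\mu_{n_b}$ in the open unit disc and minimal balanced realization $(A_b,B_b,C_b,D_b)$. The first $\check q=qn_b$ generalized OBFs are the orthonormal functions~\cite{HVB}
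\[
V_{j+(k-1)n_b}(z)=\big[(zI-A_b)^{-1}B_b\big]_j\,G_b(z)^{k-1},
\]
where $1\le j\le n_b$ and $1\le k\le q$. Define
\begin{gather*}
d(z)=\prod_{k=1}^{n_b}(z-\mu_k)^q,\qquad
d^\sharp(z)=\prod_{k=1}^{n_b}(1-\bar\mu_kz)^q,\\
b(z)=\prod_{k=1}^{n_b}\frac{z-\mu_k}{1-\bar\mu_kz},\qquad
U(z)=\frac{d^\sharp(z)}{d(z)}.
\end{gather*}
We use four facts.

\textbf{(F1)} \emph{$V_1,\dots,V_{\check q}$ span the space of functions $\pi/d$, where $\pi$ is a polynomial of degree less than $\check q$.} Indeed, they lie in this $\check q$-dimensional space by Cramer's rule, and they are linearly independent.

\textbf{(F2)} \emph{If $f(t)$ is stationary with zero mean and finite variance, then $\E\|U(z)f(t)\|^2=\E\|f(t)\|^2$.} Indeed, $U$ is stable and has modulus one on the unit circle, so it leaves the spectrum unchanged.

\textbf{(F3)} \emph{If $Y(t)$ are i.i.d.\ with zero mean and $\E|Y(t)|^\kappa<\infty$, where $1\le\kappa<2$, then $\sum_{t=1}^NY(t)=o(N^{1/\kappa})$ a.s.} This is the strong law of Kolmogorov ($\kappa=1$) and of Marcinkiewicz and Zygmund~\cite[Sec.~2.5]{Dur}.

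\textbf{(F4)} \emph{If $D(t)$ are martingale differences with $\sup_t\E|D(t)|^2<\infty$, and $\gamma>1/2$, then $\sum_{t=1}^ND(t)=o(N^\gamma)$ a.s.} Indeed, the martingale $\sum_t t^{-\gamma}D(t)$ is bounded in $L^2$, so it converges a.s., and Kronecker's lemma applies.

The last two facts extend entrywise to complex matrices.

\section{Main Results}\label{sec:main}
We recall the setting and the algorithm of~\cite{LLM}, and then bound the regret.

\subsection{Problem Formulation}
The plant and its controller are
\begin{align*}
x(t+1)&=Ax(t)+Bu(t)+w(t),\\
y(t)&=Cx(t)+v(t),\\
\psi(t+1)&=A_u\psi(t)+B_uy(t)+w_u(t),\\
u(t)&=C_u\psi(t)+v_u(t).
\end{align*}
The noises $w,v,w_u,v_u$ are mutually independent i.i.d.\ sequences with zero mean and finite covariance. The covariances of $w$ and $v$ are $Q\succeq0$ and $R\succ0$. Put $\xi=\col(w,v,w_u,v_u)$ and $s=\col(u,y)$.

\begin{assumption}[Stabilizing controller]\label{as:stab}
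The matrix $A_{\rm cl}=\left[\begin{smallmatrix}A&BC_u\\B_uC&A_u\end{smallmatrix}\right]$ is stable, and the loop is in steady state.
\end{assumption}

The benchmark is the steady-state KF with gain $K$,
\[
\hat x(t+1)=F\hat x(t)+\hat Bs(t),\qquad \hat y^*(t)=C\hat x(t),
\]
where $F=A-AKC$ and $\hat B=[B\ \ AK]$. As in~\cite{LLM}, it is stable, runs from the infinite past, and is the optimal linear predictor. Thus $\hat x$ is stationary, and $y(t)-\hat y^*(t)$ is uncorrelated with $s(k)$ for all $k<t$.

\begin{definition}[Average regret]
For a predictor $\check y$,
\[
\cR_N=\frac1N\sum_{t=1}^N\|\check y(t)-\hat y^*(t)\|^2 .
\]
\end{definition}

\subsection{The OBF-ARX Filter}
The regressor is $\check x(t)=\col(V_1(z)s(t),\dots,V_{\check q}(z)s(t))$, with the basis filters at rest at time $0$. Let
\[
\cW(t)=\begin{bmatrix}\cW_{yy}(t)&\cW_{yx}(t)\\ \cW_{xy}(t)&\cW_{xx}(t)\end{bmatrix}
=\frac1t\sum_{k=0}^{t-1}\begin{bmatrix}y(k)\\ \check x(k)\end{bmatrix}\begin{bmatrix}y(k)\\ \check x(k)\end{bmatrix}^H\!.
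\]
The filter predicts $\check y(t)=L(t)\check x(t)$. When $\cW(t)$ is invertible, $L(t)$ is the least-squares coefficient $\cW_{yx}(t)\cW_{xx}(t)^{-1}$. Otherwise the previous value is kept, starting from $L(0)=0$.

\subsection{Average Regret Analysis}
The following assumption is also taken from~\cite{LLM}.

\begin{assumption}[Persistent excitation]\label{as:pe}
$\Eb(\check x\check x^H)\succ0$, and almost surely $\cW(t)$ is invertible for all large $t$.
\end{assumption}

The limiting filter and its asymptotic bias are given by
\begin{gather*}
L^*=\Eb(y\check x^H)\,[\Eb(\check x\check x^H)]^{-1},\qquad \check y^*(t)=L^*\check x(t),\\
\tilde e=\Eb\|\check y^*(t)-\hat y^*(t)\|^2 .
\end{gather*}

\begin{theorem}[Almost sure convergence]\label{thm:conv}
Let Assumptions~\ref{as:stab} and~\ref{as:pe} hold. Let $r\in[2,4)$ satisfy $\E\|\xi(t)\|^r<\infty$, and put $\theta=1-2/r\in[0,1/2)$. Then, almost surely,
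\begin{align}
\frac1N\sum_{t=1}^N\|\check y(t)-\check y^*(t)\|^2&=o(N^{-2\theta}),\label{eq:gap}\\
\frac1N\sum_{t=1}^N\|\check y^*(t)-\hat y^*(t)\|^2&=\tilde e+o(N^{-\theta}),\label{eq:fixed}\\
\cR_N&=\tilde e+o(N^{-\theta}).\label{eq:limit}
\end{align}
\end{theorem}
The proof is in Appendix~\ref{app:conv}. The choice $r=2$ is always allowed.

To bound $\tilde e$, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $F$. The decay rate of~\cite{LLM} is
\begin{equation}\label{eq:tau}
\tau=\tau(\boldsymbol\lambda,\boldsymbol\mu)=\max_j|b(\lambda_j)|^{2/n_b}+\delta ,
\end{equation}
where $\delta>0$ is fixed. Since $|b(\lambda_j)|<1$, we have $\tau<1$ for small $\delta$.

\begin{theorem}[Asymptotic bias]\label{thm:bias}
Let Assumption~\ref{as:stab} hold. There is a constant matrix $L^\circ$ such that, with the basis filters in steady state,
\begin{equation}\label{eq:key}
\hat y^*(t)=L^\circ\check x(t)+C\,b(F)^q\,U(z)\hat x(t).
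\end{equation}
If Assumption~\ref{as:pe} also holds, then
\begin{equation}\label{eq:bias}
\tilde e\le\E\|C\,b(F)^q\hat x(t)\|^2\le\alpha\tau^{\check q}
\end{equation}
for a deterministic constant $\alpha>0$ independent of $q$.
\end{theorem}
The proof is in Appendix~\ref{app:bias}.

\begin{remark}
If all $\mu_k$ are zero, the last term of~\eqref{eq:key} is the ARX truncation error $CF^{\check q}\hat x(t-\check q)$. Moving the poles replaces $F^{\check q}$ by $b(F)^q$ and the delay by another all-pass filter. If $F=S\Lambda S^{-1}$ with $\Lambda$ diagonal, then $\|b(F)^q\|\le\|S\|\|S^{-1}\|\tau^{\check q/2}$, so $\alpha$ can also be chosen independent of $n_b$, $\boldsymbol\mu$ and $\delta$.
\end{remark}

The two theorems together give the main result.

\begin{theorem}[Average regret]\label{thm:regret}
Under Assumptions~\ref{as:stab} and~\ref{as:pe}, with $\bar\alpha=2\alpha$, almost surely and for all $\epsilon>0$,
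\begin{equation}\label{eq:main}
\cR_N\le\bar\alpha\,\tau(\boldsymbol\lambda,\boldsymbol\mu)^{\check q}+O(N^{-0.5+\epsilon}).
\end{equation}
If $\E\|\xi(t)\|^r<\infty$ for every $r<4$, then almost surely and for all $\epsilon>0$ we also have
\begin{equation}\label{eq:sharp}
\cR_N=\tilde e+o(N^{-0.5+\epsilon}),\qquad \tilde e\le\alpha\,\tau(\boldsymbol\lambda,\boldsymbol\mu)^{\check q}.
\end{equation}
\end{theorem}
\begin{proof}
With $r=2$, \eqref{eq:limit} and~\eqref{eq:bias} give $\cR_N\to\tilde e<2\alpha\tau^{\check q}$. Hence $\cR_N\le\bar\alpha\tau^{\check q}$ for all large $N$, which implies~\eqref{eq:main}. For~\eqref{eq:sharp}, apply~\eqref{eq:limit} along a sequence $r\uparrow4$, so that $\theta\uparrow1/2$.
\end{proof}

\begin{remark}
Inequality~\eqref{eq:main} is~\cite[Thm.~4]{LLM}, where this upper bound is written with the symbol $\sim$. The proof there also has a factor $2$ in front of the bias. Statement~\eqref{eq:sharp} is the finer claim in the abstract of~\cite{LLM}. Under its moment condition, \eqref{eq:gap} and~\eqref{eq:fixed} also give both limits of~\cite[Thm.~2]{LLM}. That theorem mentions only covariances, but the estimate it imports comes from the Gaussian setting of~\cite{Liu}, where all moments exist. Section~\ref{sec:moments} shows that the moment condition cannot be omitted.
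\end{remark}

\section{Examples}\label{sec:ex}
The two examples below are not used in the proofs. In both, the plant is stable, $Q=0$, and $u=v_u$ is i.i.d.\ with unit variance. Hence $K=0$, $F=A$ and $\hat y^*=Cx$. The output noise is just $v$, so Assumption~3 of~\cite{LLM} holds as well.

\subsection{The Moment Condition}\label{sec:moments}
Let $y(t)=u(t-2)+v(t)$, where $v(t)=\pm1$ with equal probability, and use the single basis $V_1=z^{-1}$. Then $\check x(t)=\col(u(t-1),u(t-3)+v(t-1))$ for $t\ge1$. Lemma~\ref{lem:cov} gives $\cW(t)\to\mathrm{diag}(2,1,2)$, so Assumption~\ref{as:pe} holds, $L(t)\to L^*=0$ and $\tilde e=1$.

Suppose that $\E|u(t)|^r=\infty$ for some $r\in(2,4)$, and put $\theta=1-2/r$. For each integer $c\ge1$, the events
\[
\{|u(N-2)|>cN^{1/r},\ |u(N-1)|\le2,\ |u(N-3)|\le2\}
\]
for $N=3,6,\dots$ are independent, and their probabilities have infinite sum. By the Borel--Cantelli lemma, infinitely many occur. Along these times $\check x(N)$ is bounded, so $\check y(N)\to0$. Therefore
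\[
\limsup_{N\to\infty}N^{-2/r}|\check y(N)-\hat y^*(N)|^2=\infty\quad\text{a.s.}
\]
However, $\cR_N=\tilde e+O(N^{-\theta})$ would imply
\[
|\check y(N)-\hat y^*(N)|^2=N\cR_N-(N-1)\cR_{N-1}=O(N^{2/r}).
\]
So~\eqref{eq:limit} and the rate in~\eqref{eq:sharp} fail almost surely. The same argument with $\check y^*=0$ shows that~\eqref{eq:fixed} fails.

\subsection{The Constant in the Bias}
In~\cite[Thm.~3]{LLM} the bias bound takes the form $\alpha'\tau^{(q+1)n_b}/(1-\tau^{n_b})$. For any given $G_b$, it follows from~\eqref{eq:bias} with $\alpha'=\alpha\tau^{-n_b}$, which is independent of $q$. That intermediate statement also describes $\alpha'$ as independent of $n_b$. The regret theorem does not need this, and it does not hold in general.

Take $x(t+1)=x(t)/2+u(t)$ and $y=x+v$, with $u$ and $v$ standard Gaussian. Let $q=1$, $n_b=k$ and $\boldsymbol\mu=0$. The regressor is equivalent to the last $k$ inputs together with the observations $2^{-j}x(t-k)+v(t-k+j)$, $0\le j<k$. The state $x(t-k)$ has variance $4/3$ and is independent of these inputs. Gaussian conditioning gives
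\[
\tilde e=\frac{4^{-k}}{3/4+\sum_{j=0}^{k-1}4^{-j}}\ge\frac{4^{-k}}3 .
\]
For $\tau=1/4+\delta<1/2$, on the other hand, $\tau^{2k}/(1-\tau^k)=o(4^{-k})$.

\section{Conclusion}\label{sec:con}
The regret bound for the OBF-ARX filter follows from two identities. The first expresses the approximation error through $b(F)^q$, so the decay rate of the bias is read off from a spectral radius. The second is a stable recursion for the accumulated covariance error, so the convergence rate is inherited from the strong laws for the noise. Both keep the bases fixed in time, and we have not considered filters whose order grows with the data.

\appendices

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Let $\phi$ be the state of a stable realization of the basis filters, with state matrix $A_\phi$. Put $X=\col(\xi,x,\psi,\hat x,\phi)$ and $W(t)=\col(\xi(t+1),0,\dots,0)$. Then
\begin{equation}\label{eq:stack}
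X(t+1)=\cA X(t)+W(t),\qquad t\ge0,
\end{equation}
where $\cA$ is block lower triangular with diagonal blocks $0,A_{\rm cl},F,A_\phi$, and hence stable. The vector $X(t)$ is a square integrable function of $\{\xi(k):k\le t\}$, and $W(t)$ is independent of these variables. Thus $\Sigma=\Eb(XX^H)$ exists and satisfies $\Sigma=\cA\Sigma\cA^H+\Omega$, where $\Omega=\E(WW^H)$.

\begin{lemma}\label{lem:cov}
Under Assumption~\ref{as:stab}, with $r$ and $\theta$ as in Theorem~\ref{thm:conv},
\[
T(N)\triangleq\sum_{t=0}^N\big(X(t)X(t)^H-\Sigma\big)=o(N^{1-\theta})\quad\text{a.s.}
\]
\end{lemma}
\begin{proof}
Multiply~\eqref{eq:stack} by its conjugate transpose, subtract the equation for $\Sigma$, and sum over $0\le t\le N$. This gives
\[
T(N+1)=\cA T(N)\cA^H+J(N),
\]
where
\begin{align*}
J(N)={}&T(0)+\sum_{t=0}^N\big(W(t)W(t)^H-\Omega\big)\\
&+\sum_{t=0}^N\big(\cA X(t)W(t)^H+W(t)X(t)^H\cA^H\big).
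\end{align*}
The first sum is $o(N^{2/r})$ by (F3) with $\kappa=r/2$. The terms of the second sum are martingale differences. Their second moments are bounded, because independence gives $\E(\|X(t)\|^2\|W(t)\|^2)=\E\|X(t)\|^2\,\E\|W(t)\|^2$. Since $2/r>1/2$, this sum is also $o(N^{2/r})$, by (F4). Solving the recursion, we obtain
\[
\|T(N)\|\le\Big(\sum_{k=0}^\infty\|\cA^k\|^2\Big)\Big(\|T(0)\|+\max_{k<N}\|J(k)\|\Big),
\]
which is $o(N^{2/r})=o(N^{1-\theta})$.
\end{proof}

Fix a sample path on which the lemma holds and $\cW(t)$ is eventually invertible. The signals $y$, $\check x$, $\hat y^*$ and $\check y^*$ are constant linear functions of $X$. Hence each of their sample second moments is within $o(N^{-\theta})$ of its extended expectation. This proves~\eqref{eq:fixed}. It also shows that $\sum_{t=1}^N\|\check x(t)\|^2=O(N)$ and that $\cW_{xx}(t)^{-1}$ is bounded for large $t$. By the definition of $L^*$,
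\[
L(t)-L^*=\big(\cW_{yx}(t)-L^*\cW_{xx}(t)\big)\cW_{xx}(t)^{-1}=o(t^{-\theta}).
\]
Consequently,
\[
\sum_{2^j\le t<2^{j+1}}\|(L(t)-L^*)\check x(t)\|^2=o(2^{-2\theta j})\,O(2^j).
\]
As $1-2\theta>0$, summing over $0\le j\le\log_2N$ gives $o(N^{1-2\theta})$, which is~\eqref{eq:gap}.

Finally, write $\check y-\hat y^*=(\check y-\check y^*)+(\check y^*-\hat y^*)$ and expand $\cR_N$. The two squared terms are~\eqref{eq:gap} and~\eqref{eq:fixed}. The cross term is $o(N^{-\theta})$ by the Cauchy--Schwarz inequality. This proves~\eqref{eq:limit}.\qed

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}
The effect of the initial state of the basis filters tends to zero in $L^2$. We may therefore compute $L^*$ and $\tilde e$ with $\check x$ in steady state.

The polynomial $d(z)d^\sharp(\lambda)-d^\sharp(z)d(\lambda)$ vanishes at $z=\lambda$. Hence
\[
d(z)d^\sharp(\lambda)-d^\sharp(z)d(\lambda)=(z-\lambda)\beta(z,\lambda)
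\]
for a polynomial $\beta$ of degree less than $\check q$ in $z$. Substitute $F$ for $\lambda$ and divide by $d(z)d^\sharp(F)(zI-F)$. All factors commute, and $d^\sharp(F)$ is invertible because $|\bar\mu_k\lambda_j|<1$. The result is
\[
(zI-F)^{-1}=\frac{\beta(z,F)d^\sharp(F)^{-1}}{d(z)}+b(F)^qU(z)(zI-F)^{-1}.
\]
Multiply by $C$ on the left and by $\hat B$ on the right. By (F1), the first term on the right becomes $\sum_{k=1}^{\check q}L_k^\circ V_k(z)$ for some matrices $L^\circ_k$. Apply both sides to $s(t)$. Since $\hat x=(zI-F)^{-1}\hat Bs$, we obtain~\eqref{eq:key} with $L^\circ=[L_1^\circ\ \cdots\ L^\circ_{\check q}]$.

The regressor $\check x(t)$ is linear in $\{s(k):k<t\}$, so it is uncorrelated with $y(t)-\hat y^*(t)$. Thus $L^*\E(\check x\check x^H)=\E(\hat y^*\check x^H)$, which means that $L^*$ minimizes $\E\|\hat y^*-L\check x\|^2$. By~\eqref{eq:key} and (F2),
\[
\tilde e\le\E\|\hat y^*(t)-L^\circ\check x(t)\|^2=\E\|C\,b(F)^q\hat x(t)\|^2 .
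\]
The eigenvalues of $b(F)$ are the numbers $b(\lambda_j)$, so $\tau^{-n_b/2}b(F)$ is stable by~\eqref{eq:tau}. Its powers are therefore bounded in norm by a constant $c$, that is, $\|b(F)^q\|^2\le c^2\tau^{\check q}$ for all $q$. This proves~\eqref{eq:bias} for any positive $\alpha\ge c^2\|C\|^2\,\E\|\hat x(t)\|^2$.\qed

\begin{thebibliography}{99}
\bibitem{AM} B. D. O. Anderson and J. B. Moore, \emph{Optimal Filtering}. Prentice-Hall, 1979.
\bibitem{TP} A. Tsiamis and G. J. Pappas, ``Online learning of the Kalman filter with logarithmic regret,'' arXiv:2002.05141, 2020.
\bibitem{HVB} P. S. C. Heuberger, P. M. J. Van den Hof, and O. H. Bosgra, ``A generalized orthonormal basis for linear dynamical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~40, 1995.
\bibitem{VHB} P. M. J. Van den Hof, P. S. C. Heuberger, and J. Bokor, ``System identification with generalized orthonormal basis functions,'' \emph{Automatica}, vol.~31, 1995.
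\bibitem{NG} B. Ninness and F. Gustafsson, ``A unifying construction of orthonormal bases for system identification,'' \emph{IEEE Trans. Autom. Control}, vol.~42, 1997.
\bibitem{LLMC} J. Li, Y. Lu, Y. Mo, and J. Chen, ``Identification with orthogonal basis functions: Convergence speed, asymptotic bias, and rate-optimal pole selection,'' arXiv:2512.21096, 2025.
\bibitem{LLM} J. Li, Y. Lu, and Y. Mo, ``Regret analysis with almost sure convergence for OBF-ARX filter,'' arXiv:2409.05390, 2024.
\bibitem{Liu} H. Liu, Y. Mo, J. Yan, L. Xie, and K. H. Johansson, ``An online approach to physical watermark design,'' arXiv:1911.01868, 2019.
\bibitem{Walsh} J. L. Walsh, \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. American Mathematical Society, 1935.
\bibitem{NHG} B. Ninness, H. Hjalmarsson, and F. Gustafsson, ``Generalised Fourier and Toeplitz results for rational orthonormal bases,'' \emph{Proc. Centre Math. Appl.}, vol.~36, pp.~87--97, 1999.
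\bibitem{And} T. W. Anderson, \emph{The Statistical Analysis of Time Series}. Wiley, 1971.
\bibitem{KS} M. A. Kouritzin and S. Sadeghi, ``Marcinkiewicz law of large numbers for outer products of heavy-tailed, long-range dependent data,'' \emph{Adv. Appl. Probab.}, vol.~48, 2016.
\bibitem{Dur} R. Durrett, \emph{Probability: Theory and Examples}, 5th ed. Cambridge University Press, 2019.
\end{thebibliography}

\end{document}
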